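# The Forget-and-Prove Algorithm for Running Piecewise Linear Datalog Programs without Control Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

An interpreter that chooses the control of a logic program should not run much longer than it would under the best control. Optimal subgoal-ordering algorithms need costs and numbers of solutions in advance, and they treat one conjunction at a time. We determine what can be guaranteed for whole recursive programs without such knowledge. We consider finding all solutions of a fixed function-free program whose base predicates are black boxes, with calls that can be suspended and resumed. Let $C$ be the least time that must be spent in these calls to certify the result on the given input. Suppose that the program is piecewise linear, its derived predicates have arity at most $a$, and its recursions are nested to depth $s$. Our randomized algorithm then spends expected time $O(C^{as+1})$ in calls, whatever the size of the database. A variant has expected total time polynomial in $C$. For every such recursion structure and every $a\ge1$, there is a program on which the exponent cannot be improved. Every other recursion structure has a program on which all interpreters need, in the worst case, time exponential in the cost of the best subgoal ordering.

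## 1. Introduction

Kowalski (1979) proposed separating the logic of an algorithm from its control, so that the control could be left to the machine. The value of this proposal depends on how well the machine chooses. A poor order of subgoals can make a short computation very long, or infinite.

Ledeniov and Markovitch (1998), continuing the work of Smith and Genesereth (1985), gave a divide-and-conquer algorithm that finds a cheapest ordering of a rule body. Their guarantee has three limits. First, it requires *control knowledge*: the average costs and numbers of solutions of the subgoals. Second, it concerns a single conjunction, while the best control of a recursive program may interleave subgoals from many rules. Third, it does not cover the time spent on learning and ordering, which can exceed the time saved. This is the *utility problem* (Minton, 1988).

The goal of this paper is to find when control can be automated with a guarantee on the entire computation. We study fixed function-free programs with black-box base predicates, and the task of finding all solutions. An interpreter that knows only the program is compared with two opponents that know the input. The first chooses the best computation rule, which may be dynamic and interleaving. The second may use any correct procedure, including tabling and program transformation.

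The answer depends on the recursion structure. A program is *piecewise linear* if no rule has two subgoals that are mutually recursive with its head. For these programs we present the *Forget-and-Prove algorithm*. If the stronger opponent spends $C$ steps in base predicates, the algorithm spends $O(C^{as+1})$ steps in expectation. Here $a$ bounds the arity of derived predicates and $s$ is the nesting depth of the recursion. The size of the database does not appear, and the database may be infinite. The time spent on control can also be kept polynomial in $C$.

We show that for every piecewise linear recursion structure some program requires this exponent. For every other structure, some program requires exponential time, even against the weaker opponent.

The algorithm repeatedly finds a proof that is still possible and works on its unchecked premises. The difficulty is that such proofs get longer as the interpreter learns more. The remedy is to forget a small random part of what is known before each search. With constant probability nothing that the opponent needs is forgotten. Yet the expected size of the smallest possible proof drops to a bound that does not depend on how much is known.

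Section 2 states the problem and summarizes the results. Section 3 describes a simple algorithm that competes with computation rules. Section 4 presents the new algorithm. Section 5 proves the lower bounds. Section 6 contains a discussion and conclusions.

## 2. Background: The Price of Automatic Control

We first fix the model and define the two measures of optimal control. We then classify recursion structures and discuss related work.

### 2.1 Conventions and Assumptions

A *program* $P$ is a finite set of function-free definite clauses, called rules, together with an atomic goal. Predicates that head rules are *derived*, and the others are *base* predicates. The goal predicate is derived, and every variable in the head of a rule occurs in its body.

The numbers $a\ge1$ and $r\ge1$ bound the arities of derived and base predicates, respectively. A base subgoal of arity $k$ has $2^k$ binding patterns. We write $\mu$ for the largest sum of these numbers over the base subgoals of one rule. The program is fixed, and hidden constants may depend on it.

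There are infinitely many constants. A *database* gives each ground base atom a finite multiplicity, and the atom is *true* if its multiplicity is positive. A *call* is a base atom whose arguments are constants or distinct variables. Its *answers* are its true instances, counted with multiplicity.

A call $c$ runs in steps and emits at most one answer per step. Either it finishes after $Cost(c)\ge1$ steps, having emitted all its answers, or it never finishes and $Cost(c)=\infty$. An *input* is a database together with the behavior of all calls. Nothing else is assumed about costs. In particular, a forbidden mode is simply a call of infinite cost.

An *interpreter* knows $P$ and learns about the input only by advancing calls, one step at a time, in any order. Its *inference time* is the number of these steps. Its *total time* also includes its own computation, with constants treated as unit-size objects. A run that does not halt is charged infinite time.

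We use an extra symbol $*$, which stands for an unseen constant. It occurs in no call and in no true atom.

**Definition:** A *proof tree* is a finite tree of ground rule instances, possibly containing $*$. Each node has one child for each derived atom in its body, and that atom is the head of the child. The base atoms in the bodies are the *premises* of the tree, and they need not be true. The *size* of the tree is its number of nodes. A *proof* is a proof tree whose root head is an instance of the goal.

The root has depth 0, and a premise has the depth of its node.

A proof whose premises are all true contributes its root head to the *solution bag*, with the product of their multiplicities. An interpreter is *correct* if it never halts with a wrong bag. It may represent the bag by a finite database that has the same bag. The distinct solutions can then be listed by bottom-up evaluation in polynomial time.

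### 2.2 Two Measures of Optimal Control

A computation rule selects one subgoal in each resolvent and thereby defines an SLD tree (Lloyd, 1987). We charge 1 for selecting a derived subgoal. A selected base subgoal is executed by the call with the same bound arguments, and we charge the cost of that call. Equalities between repeated variables are checked on the answers.

**Definition:** $C_{ord}$ is the least cost of an SLD tree on the given input, over all computation rules.

The computation rule may depend on the whole input. Thus $C_{ord}$ is at most the cost of every static, semi-dynamic or dynamic ordering method in the classification of Ledeniov and Markovitch, with or without interleaving.

The second measure does not refer to any inference mechanism.

**Definition:** Let $K$ be a finite set of calls of finite cost.

1. A ground atom is *covered* by $K$ if it is an instance of a call in $K$.
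2. A proof is *open* for $K$ if all its covered premises are true and some premise is not covered. Any call that covers one of the uncovered premises is *pending*.
3. $K$ is a *certificate* if no proof is open for it.
4. $C_{any}$ is the least total cost of a certificate.

An open proof of size $m$ has at most $\mu m$ pending calls. The answers of a certificate determine the solution bag, because every proof with true premises is fully covered.

**Lemma 1** *If $\mathcal C$ is a certificate and $\pi$ is open for $K$, then some call in $\mathcal C\setminus K$ is pending. In particular, if $K\supseteq\mathcal C$, then $K$ is a certificate.*

**Proof:** The proof $\pi$ is not open for $\mathcal C$. So $\mathcal C$ covers either a false premise or all the premises. In both cases it covers a premise that $K$ does not cover. □

**Lemma 2** *Let $\mathcal C$ be the set of calls in an SLD tree of finite cost $C$, and let $\pi$ be open for $K$. Then $\mathcal C$ covers a premise of $\pi$, of depth less than $C$, that $K$ does not cover. Consequently $\mathcal C$ is a certificate, and $C_{any}\le C_{ord}$.*

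**Proof:** Walk down the SLD tree, maintaining a substitution that maps the resolvent to the atoms of $\pi$ that have been introduced but not yet selected. When a derived subgoal is selected, follow the rule that $\pi$ uses for it. When a base subgoal is selected, its call covers the corresponding premise. Stop if that premise is false, and otherwise follow the branch of that answer.

The walk either meets a false premise or meets all the premises. In both cases it meets one that $K$ does not cover. A premise of depth $k$ is met only after $k+1$ derived subgoals were selected, so $k<C$. Taking $K=\mathcal C$ shows that no proof is open for $\mathcal C$. □

The next proposition shows that $C_{any}$ bounds every method of evaluation.

**Proposition 1** *If a correct interpreter halts on an input with a finite solution bag, then its finished calls form a certificate.*

**Proof:** Suppose that a proof is open for the set $K$ of finished calls. Replace $*$ in it by a new constant. The proof stays open. Add to the database one copy of each uncovered premise. The calls of $K$ keep their answers. Let every other call emit its new answers only after the steps that the interpreter executed. The same run is possible on the new input, but the bag has grown. This contradicts correctness. □

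Conversely, an interpreter that is told a cheapest certificate can execute and verify it with inference time $C_{any}$. Verification is described in Section 3.1.

### 2.3 Categories of Recursion

The *skeleton* of a program is what remains after erasing the base subgoals and all arguments. It is a context-free grammar whose start symbol is the goal predicate. We assume that every rule occurs in some finite derivation tree of the skeleton, since other rules can be deleted.

**Definition:** A *component* is a strongly connected component of the dependency graph of the derived predicates. A rule is *recursive* if its body has a subgoal from the component of its head. A skeleton is *piecewise linear* if no rule has two such subgoals.

In a piecewise linear skeleton we assign *degrees* to components from the bottom up. The value of a rule is the largest degree of a lower component in its body (0 if there is none), plus 1 if the rule is recursive. The degree of a component, and of its predicates, is the largest value of its rules. The degree $s$ of the skeleton is that of the goal predicate.

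**Example 1** The following program checks all entries of a list.

```
good(L) ← nil(L).
good(L) ← cell(L,H,T), ok(H), good(T).
```

It has degree 1, as do the usual ancestor and same-generation programs. A program that uses `good` to check a list of lists has degree 2. A program that checks both subtrees of a binary tree by two recursive subgoals is not piecewise linear. Non-recursive programs have degree 0.

A tree of a piecewise linear skeleton splits into *spines*, which are maximal downward paths whose heads lie in one component. Every node of a spine except the last uses a recursive rule.

Let $g(d)$ be the largest number of nodes of depth less than $d$ in a derivation tree of the skeleton.

**Lemma 3** *If the skeleton is piecewise linear of degree $s$, then $g(d)=\Theta(d^s)$. Otherwise $g(d)=2^{\Theta(d)}$.*

**Proof:** In the piecewise linear case we use induction over components. The top spine has at most $d$ nodes of depth less than $d$. Each of its recursive nodes has boundedly many side subtrees, of degree at most $s-1$. Its last node has boundedly many subtrees from lower components, of degree at most $s$. This gives the upper bound.

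For the lower bound we build trees of height $O(d)$ with $\Omega(d^s)$ nodes. Take a rule of value $s$ in the top component, and reach it in boundedly many steps. If it is not recursive, use it once. If it is recursive, go $d$ times around a cycle through it. At each use, attach the tree given by induction for its lower subgoal of largest degree, if it has one. Close all other subgoals by fixed trees.

If the skeleton is not piecewise linear, some predicate $p$ has a bounded partial tree with root $p$ and two leaves $p$. Iterating it gives $g(d)=2^{\Omega(d)}$. Bounded branching gives $g(d)=2^{O(d)}$. □

Table 1 summarizes our results.

| Skeleton | On inputs with $C_{ord}\le C$ | On inputs with $C_{any}\le C$ |
|---|---|---|
| Non-recursive | $\Theta(C)$ | $\Theta(C)$ |
| Piecewise linear, degree $s$ | $\Theta(C^{s+1})$ | $\Theta(C^{as+1})$ |
| Not piecewise linear | $2^{\Theta(C)}$ | between $2^{\Omega(C)}$ and $2^{O(C\log C)}$ |

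Table 1: The best worst-case expected inference time. Upper bounds hold for every program with the given skeleton and derived arity at most $a$. Lower bounds hold for some such program.

### 2.4 Related Work

Comparison with the best procedure for each input is known as *instance optimality* (Fagin, Lotem, & Naor, 2003).

Charikar et al. (2002) studied the evaluation of a fixed function of priced variables, relative to its cheapest certificate. For monotone Boolean functions, the best ratio under worst-case prices is the size of the largest minterm or maxterm (Cicalese & Laber, 2011). In our setting the minterms come from proofs, whose size under recursion is unbounded. These results therefore give no bound in terms of $C$.

The Minesweeper and Tetris algorithms (Ngo, Nguyen, Ré, & Rudra, 2014; Abo Khamis, Ngo, Ré, & Rudra, 2016) evaluate non-recursive joins over indexes in time related to certificate size. They repeatedly probe a possible output tuple that has not been excluded. Our open proofs apply the same idea to programs. Paying equally to all pending calls is the covering argument of Bar-Yehuda and Even (1981).

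Section 3 is an adaptation of these known ideas. The main new step is the control of proof size in Section 4.

## 3. Inference by Testing Open Proofs

We first show how to find an open proof. We then give a simple algorithm and explain why it does not suffice for competing with $C_{any}$.

### 3.1 Finding an Open Proof

A call *mentions* a constant if the constant occurs in the call or in one of its answers. A constant is *ordinary* if it does not occur in $P$, including the goal. The symbol $*$ is not ordinary. For a set $F$ of ordinary constants, let $h_F$ replace every member of $F$ by $*$. It maps proofs to proofs.

**Lemma 4** *Let $\pi$ be open for $K$, and let $K'\subseteq K$ mention no member of $F$. If $B$ is a premise of $\pi$ and $h_F(B)$ is covered by $K'$, then $B$ is covered by $K$ and $h_F(B)$ is true. In particular, $h_F(\pi)$ is open for $K'$.*

**Proof:** Let $c\in K'$ cover $h_F(B)$. The bound arguments of $c$ differ from $*$, so $h_F$ did not change $B$ in those positions. Hence $c$ covers $B$. Since $\pi$ is open for $K$, the atom $B$ is true and is an answer of $c$. It therefore contains no member of $F$, and $h_F(B)=B$. □

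Take $K'=K$, and let $F$ consist of all ordinary constants that $K$ does not mention. The lemma shows that open proofs can be sought over the *domain of $K$*, which consists of the constants mentioned by $K$, those of $P$, and $*$.

Over this domain there are polynomially many ground rule instances. Discard those with a covered false premise. For each derived atom, compute the least size of a proof tree, and the least size of a proof tree with an uncovered premise. This takes polynomial time by the shortest-derivation algorithm of Knuth (1977). Thus we can test whether $K$ is a certificate and, if it is not, find a smallest open proof, represented with shared subtrees.

### 3.2 Competing with Computation Rules

Throughout the paper, $K$ in an algorithm denotes the set of calls finished so far.

---

**Algorithm 1**

For $t=1,2,\ldots$:

1. If $K$ is a certificate, return its answers.
2. Choose a proof that is open for $K$.
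3. Advance by one step each call that covers an uncovered premise of depth less than $t$.

---

**Theorem 1** *Algorithm 1 is correct. If $C_{ord}\le C<\infty$, its inference time is at most $2\mu C\,g(2C)$. If the program is a single rule with only base subgoals, its inference time is at most $\mu\,C_{any}$.*

**Proof:** The algorithm halts only with a certificate, so it is correct. Let $\mathcal C$ be the calls of a cheapest SLD tree. By Lemma 2, every round $t\ge C$ that passes step 1 advances an unfinished call of $\mathcal C$. These calls need at most $C$ steps in all. Hence at most $2C$ rounds pass step 1, and each costs at most $\mu\,g(2C)$.

For a single rule, all premises have depth 0. By Lemma 1, every round that passes step 1 advances an unfinished call of a cheapest certificate. Each such round costs at most $\mu$. □

For a body of $n$ base subgoals we have $\mu\le n2^r$. So, without any control knowledge, the inference time is within a factor $n2^r$ of that of a minimal ordering.

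### 3.3 Competing with Arbitrary Procedures

A cheap certificate may refute a proof very far from its root, so the depth limit of Algorithm 1 is no longer justified. If we remove the limit, each round still makes progress by Lemma 1. However, the evident bound on the size of an open proof depends on the domain of $K$. A larger proof brings more constants, and more constants permit a larger proof.

Exhaustive search avoids this circle at an exponential price.

**Proposition 2** *Every program has a correct interpreter with inference time $2^{O(C\log C)}$ on inputs with $C_{any}\le C$, for $C\ge2$.*

**Proof:** Call a sequence of calls *connected* if the constants of each call occur in $P$ or in answers of earlier calls. Let $\mathcal C$ be a cheapest certificate, and let $\mathcal C_0$ be a maximal connected sequence of distinct calls from it.

Suppose that some proof is open for $\mathcal C_0$, and take one over the domain of $\mathcal C_0$. By maximality, every call of $\mathcal C$ that covers one of its premises belongs to $\mathcal C_0$. The proof is then open for $\mathcal C$, which is impossible. So $\mathcal C_0$ is a certificate.

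In stage $t$, try all connected sequences of at most $t$ calls, abandoning each call after $t$ steps. A sequence has $t^{O(1)}$ one-call extensions, so the stage costs $t^{O(t)}$. After stage $C$ the finished calls include $\mathcal C_0$, and the interpreter can halt. □

## 4. The Forget-and-Prove Algorithm

In this section the program is piecewise linear of degree $s$.

### 4.1 The Outline of the Algorithm

A set is *$\rho$-random* if it contains each ordinary constant independently with probability $\rho$. The algorithm needs to draw only the constants that $K$ mentions.

---

**Algorithm 2:** *The Forget-and-Prove Algorithm*

For $t=1,2,\ldots$:

1. If $K$ is a certificate, return its answers.
2. Draw a $\frac1{t+1}$-random set $F$. Let $K_F$ be the calls of $K$ that mention no member of $F$.
3. Find a smallest proof over the domain of $K$ that is open for $K_F$.
4. Advance by one step each unfinished call that is pending for this proof with respect to $K_F$.

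---

The proof in step 3 exists by Lemma 4. Forgetting lasts for one round only, and no call is ever restarted.

The purpose of step 2 is that forgotten constants can all be replaced by $*$. Different atoms along a spine then become equal, and the part of the spine between them can be cut out. We now measure this effect.

### 4.2 Shortening a Sequence of Atoms

Let $A_0,\ldots,A_m$ be ground derived atoms. *Link* $i$, for $1\le i\le m$, leads from $A_{i-1}$ to $A_i$.

**Definition:** A *route* under $F$ is a subsequence of the links whose images under $h_F$ form a walk from $h_F(A_0)$ to $h_F(A_m)$. Link $i$ is *bridged* by $F$ if $h_F(A_u)=h_F(A_v)$ for some $u<i\le v$.

The following lemma bounds the number of links that are hard to bridge, independently of $m$. Its proof is in Appendix A.

**Lemma 5** *There is a constant $\beta$, depending only on $P$, with the following property. If $A_0,\ldots,A_m$ are distinct and $F$ is $\epsilon$-random, where $0<\epsilon\le1$, then all but at most $\beta\epsilon^{-a}$ links are each bridged with probability at least $1/2$.*

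**Lemma 6** *For any $A_0,\ldots,A_m$ and a $\rho$-random set $F$, where $0<\rho\le1$, the expected length of a shortest route is $O(\rho^{-a})$. The hidden constant depends only on $P$.*

**Proof:** We first show that an $\epsilon$-random set leaves a route of expected length at most

$$\tfrac34\,m+\tfrac14\,\beta\epsilon^{-a}. \tag{1}$$

By cutting out loops, we may assume that the atoms are distinct. By Lemma 5, the expected number of bridged links is at least $(m-\beta\epsilon^{-a})/2$.

The bridged links are the union of the intervals $\{u+1,\ldots,v\}$ with $h_F(A_u)=h_F(A_v)$. Take a minimal subfamily with the same union, and sort it by left end. By minimality, only consecutive intervals can meet. So the odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. One of these two families contains at least half of the bridged links. Deleting its links leaves a route, which proves (1).

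We now iterate. The images of the atoms along a route form a new sequence. Since $h_{F'}\circ h_F=h_{F\cup F'}$, a route of that sequence under $F'$ is a route of the original sequence under $F\cup F'$.

Put $\theta=(7/8)^{1/a}$ and $\epsilon_k=\rho(1-\theta)\theta^k$. Apply independent $\epsilon_k$-random sets in the order $k=N,N-1,\ldots,0$. By (1), the final route has expected length at most

$$\left(\tfrac34\right)^{N+1}m+\frac\beta4\sum_{k=0}^N\left(\tfrac34\right)^k\epsilon_k^{-a}
\;\le\;\left(\tfrac34\right)^{N+1}m+\frac{\beta\rho^{-a}}{4(1-\theta)^a}\sum_{k\ge0}\left(\tfrac67\right)^k .$$

Since $\sum_k\epsilon_k\le\rho$, the union of these sets can be generated as a subset of a $\rho$-random set. A route remains a route when the set grows. Letting $N\to\infty$ proves the lemma. □

### 4.3 Shortening a Proof

A shortened proof must keep an uncovered premise. We therefore mark one node and preserve it.

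**Lemma 7** *There is a constant $\gamma$, depending only on $P$, with the following property. Let $\pi$ be a proof tree with one marked node, whose root head $A$ has a predicate of degree $k$. Let $m_F$ be the least size of a proof tree of $h_F(A)$ that uses only images of rule instances of $\pi$, including the image of the marked one. If $F$ is $\rho$-random, where $0<\rho\le1$, then $E[m_F]\le\gamma\rho^{-ak}$.*

**Proof:** We use induction over components. The value $m_F$ does not increase when $F$ grows. It therefore suffices to treat $F=F_1\cup F_2$, where $F_1$ and $F_2$ are independent and $\rho/2$-random.

Let $A_0,\ldots,A_m$ be the heads along the top spine. Its first $m$ nodes are the links of this sequence. Keep the last node of the spine. Keep also the spine node that is marked or has the mark in a side subtree. The remaining links form at most two consecutive segments, and in each we keep a shortest route under $F_1$.

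The images under $h_{F_1}$ of the kept nodes and their side subtrees form a proof tree of $h_{F_1}(A)$. By Lemma 6, the expected number of recursive nodes on its top spine is $O(\rho^{-a})$.

Now fix $F_1$, and apply the inductive hypothesis with $F_2$ to each side subtree. A subtree without the mark is marked at its root. Attach the resulting trees to the image of the spine under $h_{F_2}$. This gives a proof tree of the required kind.

Subtrees of a recursive node have degree at most $k-1$, and subtrees of the last node have degree at most $k$. By linearity of expectation, the expected size is

$$O(\rho^{-a})\cdot O(\rho^{-a(k-1)})+O(\rho^{-ak})=O(\rho^{-ak}).$$

The first term is absent if the component has no recursive rule, and in particular if $k=0$. □

### 4.4 Complexity Analysis

**Theorem 2** *Let $P$ be piecewise linear of degree $s$, with derived arity at most $a$. Algorithm 2 is correct. On every input with $C_{any}\le C$, where $1\le C<\infty$, its expected inference time is $O(C^{as+1})$.*

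**Proof:** The algorithm halts only with a certificate, so it is correct. Let $T$ be the number of rounds that pass step 1.

*The cost of a round.* Condition on the history up to step 2 of round $t$. Fix a proof $\pi$ over the domain of $K$ that is open for $K$, and mark a node with an uncovered premise. Consider the shortened proof given by Lemma 7. By Lemma 4, all its premises covered by $K_F$ are true, and the image of the chosen premise is not covered. So it is open for $K_F$. Step 3 finds a proof that is no larger. The conditional expected cost of the round is thus at most $\mu\gamma(t+1)^{as}$.

*The number of rounds.* Fix a cheapest certificate $\mathcal C$. A call $c$ mentions at most $r\cdot Cost(c)$ constants, so $\mathcal C$ mentions at most $rC$. Call a round *successful* if $F$ contains none of them. For $t\ge rC$, whatever the history, the probability of success is at least

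$$\left(1-\frac1{t+1}\right)^{t}\ge\frac1e .$$

In a successful round, $K\cap\mathcal C\subseteq K_F$. By Lemma 1, the chosen proof has a pending call in $\mathcal C\setminus K_F$. This call is not in $K$, so step 4 advances it. After $C$ successful rounds all calls of $\mathcal C$ are finished, and the algorithm stops.

Thus $T$ is stochastically dominated by $rC$ plus a sum of $C$ geometric variables with success probability $1/e$. By Minkowski's inequality, $E[(T+1)^k]=O(C^k)$ for each fixed $k$.

*The sum.* The event $T\ge t$ is determined before $F$ is drawn in round $t$. The expected inference time is therefore at most

$$\mu\gamma\sum_{t\ge1}\Pr[T\ge t]\,(t+1)^{as}\;\le\;\mu\gamma\,E\big[(T+1)^{as+1}\big]=O(C^{as+1}).\qquad\square$$

A small change also bounds the time spent on control.

**Corollary 1** *Under the assumptions of Theorem 2, there is a correct interpreter with expected inference time $O(C^{as+1})$ and expected total time polynomial in $C$.*

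**Proof:** Skip step 4 whenever the smallest open proof has more than $6\gamma(t+1)^{as}$ nodes. By Markov's inequality, this happens with probability at most $1/6$. A round $t\ge rC$ is then successful and not skipped with probability at least $1/e-1/6>1/5$. So the bounds on the moments of $T$ still hold.

The first $t$ rounds now execute $O(t^{as+1})$ steps with certainty. By Section 3.1, their total time is polynomial in $t$. The bounds on the moments of $T$ complete the proof. □

## 5. Lower Bounds

We construct, for every skeleton, a program that checks all nodes of a stored tree. One node is faulty. An opponent who knows this node can reach it cheaply, while an interpreter has to search for it.

### 5.1 The Programs and Their Inputs

Fix a skeleton and an arity $a$. We use $a\ge2$ only for piecewise linear skeletons. Each skeleton rule $R$, of the form $p\leftarrow q_1,\ldots,q_k$, becomes

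$$p(\bar X)\leftarrow node_R(\bar X,\bar Y^1,\ldots,\bar Y^k),\ ok(X_1),\ q_1(\bar Y^1),\ldots,q_k(\bar Y^k),$$

where all tuples consist of $a$ new variables. If $a\ge2$, each recursive rule also gets the subgoals $next(X_j,Y_j)$ for $2\le j\le a$, where $\bar Y$ is the tuple of its recursive subgoal. The arguments of the goal are $a$ distinct constants. Call this program $P_a$.

Let $d\ge2$. Take a derivation tree $\tau$ of the skeleton with $g(d^a)$ nodes of depth less than $d^a$, and let $Z$ be the set of these nodes.

Each node $u$ gets an *address* $\bar u=(u_1,\ldots,u_a)$. The constant $u_1$ names the node. If $u$ has position $i$ on a spine $S$, counting from 0, then for $j\ge2$ the constant $u_j$ names the triple $(S,j,\lfloor i/d^{j-1}\rfloor)$. Thus $u_j$ identifies a block of up to $d^{j-1}$ consecutive nodes of $S$. We choose the names so that the address of the root is the tuple in the goal.

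The input $I_0$ has the following true atoms, each with multiplicity one:

- $node_R(\bar u,\bar v^1,\ldots,\bar v^k)$, if $u$ uses rule $R$ and has children $v^1,\ldots,v^k$;
- $next(u_j,v_j)$ for $j\ge2$, if $v$ directly follows $u$ on a spine;
- $ok(u_1)$, for every node $u$.

A call to $node_R$ or $next$ costs its number of answers, or 1 if it has none. A ground call to $ok$ costs $d$ and emits its answer, if any, in the last step. The call $ok(X)$ is silent for $d|Z|$ steps and then emits its answers.

For $z\in Z$, the input $I_z$ is the same except that $ok(z_1)$ is false. The $node$ atoms force a proof with true premises to follow $\tau$. So the goal has a solution on $I_0$ and none on $I_z$.

**Lemma 8** *Every correct interpreter, even a randomized one, has expected inference time at least $d|Z|/4$ on some $I_z$.*

**Proof:** Fix the random choices. Consider the first $\lfloor d|Z|/2\rfloor$ steps of the run on $I_0$, or the whole run if it is shorter. These steps finish at most $|Z|/2$ ground calls to $ok$, and they get no answer from $ok(X)$.

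For at least half of the nodes $z\in Z$, the run on $I_z$ is therefore identical during these steps. It cannot halt within them, since it would return the same bag on $I_0$ and $I_z$. Averaging over $z$ and the random choices gives the bound. □

### 5.2 The Bound against Computation Rules

**Theorem 3** *For every skeleton, every correct interpreter for $P_1$ and every $d\ge2$, there is an input with $C_{ord}=O(d)$ on which the expected inference time is at least $d\,g(d)/4$.*

**Proof:** By Lemma 8, it suffices to show that $C_{ord}=O(d)$ on each $I_z$. After reducing the subgoal of a node $u$, select the $node$ subgoal first. Only the rule used at $u$ survives, and the names of the children become bound. If $u\ne z$, select next the derived subgoal of the child that leads to $z$. If $u=z$, select $ok(z_1)$, which fails. At most $d$ nodes are visited, at constant cost each, and the last call costs $d$. □

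The opponent in this proof needs only a semi-dynamic, non-interleaving ordering.

### 5.3 The Bound against Arbitrary Procedures

With more arguments, a certificate can pass over a whole block of a spine at constant cost.

**Theorem 4** *For every piecewise linear skeleton of degree $s$, every $a\ge1$, every correct interpreter for $P_a$ and every $d\ge2$, there is an input with $C_{any}=O(d)$ on which the expected inference time is $\Omega(d^{as+1})$.*

**Proof:** By Lemma 3, $|Z|=\Omega(d^{as})$. By Lemma 8, it suffices to give each $I_z$ a certificate of cost $O(d)$.

Say that a set of calls *forces* a node $u$ if every proof without a covered false premise has a node with head arguments $\bar u$. The root is forced by the goal. If $u$ is forced, we can make either of two moves at constant cost.

*A step.* For every rule $R$, add the call to $node_R$ with only $X_1$ bound, to $u_1$. These calls have one answer in all, and they force the children of $u$.

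*A jump.* Let $j\ge2$. Suppose that the position $i$ of $u$ is divisible by $d^{j-1}$, and that its spine has a node $v$ at position $i+d^{j-1}$. Add the following calls:

- For each non-recursive rule $R$, the call to $node_R$ with only $X_j$ bound, to $u_j$. It has no answers, because all nodes of that block precede $v$ and so use recursive rules.
- The call $next(u_j,Y)$. Its answers have $Y=u_j$ or $Y=v_j$.
- For each recursive rule $R$, the call to $node_R$ with only $X_j$ and $Y_j$ bound, to $u_j$ and $v_j$. These calls have one answer in all, which describes the parent of $v$.

Consider a proof without a covered false premise, and descend from its node with head arguments $\bar u$. While the $j$-th head argument is $u_j$, the first group of calls shows that the rule is recursive. The second call shows that the recursive child has $j$-th argument $u_j$ or $v_j$. The proof is finite, so the argument eventually changes to $v_j$. At that point the third group shows that the child has head arguments $\bar v$. Thus $v$ is forced.

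The path from the root to $z$ meets at most one spine of each component. On each spine it runs from position 0 to a position below $d^a$. Following the base-$d$ digits of that position, from the most significant one, takes at most $a(d-1)$ jumps and steps. One more step enters the next spine. Hence $z$ is forced at cost $O(d)$.

Finally add the call $ok(z_1)$, at cost $d$. Now every proof has a covered false premise, so the calls form a certificate. □

Theorems 1–4, Proposition 2 and Lemmas 2 and 3 give all entries of Table 1. They also give the following dichotomy.

**Corollary 2** *The following conditions on a skeleton are equivalent.*

1. *It is piecewise linear.*
2. *Every program with this skeleton has a correct interpreter whose expected total time is bounded by a polynomial in $C_{any}$.*
3. *Every program with this skeleton has a correct interpreter whose expected inference time is bounded by a polynomial in $C_{ord}$.*

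**Proof:** Condition 1 implies 2 by Corollary 1. Condition 2 implies 3 by Lemma 2. If condition 1 fails, then so does 3, by Theorem 3 and Lemma 3. □

## 6. Discussion

We close with remarks on implementation, on related methods, and on the limits of the results.

### 6.1 Practical Issues

If calls cannot be suspended, they can be restarted with doubled time limits, at a factor of at most 4 in inference time. If control knowledge is available, an interpreter that orders subgoals by it can run in parallel with ours. This keeps both the benefit of good estimates and the worst-case guarantee, at a factor of 2.

The tight exponents concern inference time. The exponent of the total time is larger and depends on the number of variables in a rule. The algorithms are therefore best suited to expensive base predicates. We have not tested them experimentally.

### 6.2 Relationship to Other Works

The magic-set transformation is optimal, in the facts it generates, relative to a chosen strategy of sideways information passing (Beeri & Ramakrishnan, 1991). Our measures include the choice of that strategy. Benedikt, Gottlob, and Senellart (2011) study whether a given access can still be relevant to a query, which is close to asking whether a call is pending. SkinnerDB (Trummer et al., 2019) obtains regret bounds for ordering a non-recursive join without statistics. We know of no earlier bound for a general class of recursive programs that depends only on the optimal cost for the input.

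The probabilistic tools come from other areas. Appendix A uses the spread-family argument from the theory of robust sunflowers (Rossman, 2014; Alweiss, Lovett, Wu, & Zhang, 2021), applied on both sides of a link. Drawing a random set in several rounds, as in Lemma 6, is the standard sprinkling technique. Random sampling that spares an unknown small set appears in the random separation method (Cai, Chan, & Chan, 2006). The benefit of forgetting for problem solvers was observed experimentally, for macro learning, by Markovitch and Scott (1988).

### 6.3 Conclusions

For all-solutions inference in function-free programs over black-box predicates, piecewise linear skeletons are exactly those for which control can always be automated at polynomial cost. The optimal exponent of the inference time is $s+1$ against computation rules and $as+1$ against arbitrary procedures.

The classification concerns skeletons, and a particular program can be easier than its skeleton. For example, proofs of the doubly recursive ancestor program have the same premises as those of the linear one, and at most twice as many nodes. The analysis of Algorithm 2 therefore applies to it too. A classification of individual programs remains open. So do the extension to function symbols and the question whether the exponent $as+1$ can be reached deterministically.

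## Appendix A. Proof of Lemma 5

The *type* of an atom consists of its predicate and of its non-ordinary arguments with their positions. The number $\kappa$ of types depends only on $P$. Call a link *rigid* if it is bridged with probability less than $1/2$. Put $\lambda=13a^2/\epsilon$. We show that at most $\kappa\lambda^a$ links are rigid, which gives $\beta=\kappa(13a^2)^a$.

Suppose that there are more. Then there is a set $\mathcal A$ of more than $\lambda^a$ atoms $A_i$ of one type, each with link $i$ rigid. Let $b\le a$ be the number of ordinary positions in this type.

For an assignment $\sigma$ of constants to some ordinary positions, let $\mathcal A_\sigma$ be the atoms of $\mathcal A$ that agree with it. Choose a maximal $\sigma$ such that

$$M:=|\mathcal A_\sigma|>\lambda^{b-|\sigma|}.$$

The empty assignment satisfies this inequality, so $\sigma$ exists. The atoms are distinct, so $|\sigma|<b$ and $M>\lambda\ge13$. By maximality, every extension $\sigma'$ of $\sigma$ by $j\ge1$ positions satisfies

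$$|\mathcal A_{\sigma'}|\le\lambda^{b-|\sigma|-j}<M\lambda^{-j}.$$

For $A\in\mathcal A_\sigma$, let $Y_A$ be the set of constants in its ordinary positions that $\sigma$ does not assign. A set $Y$ of $j\ge1$ constants can be placed in distinct positions in at most $a^j$ ways. Hence

$$|\{B\in\mathcal A_\sigma: Y\subseteq Y_B\}|\le a^jM\lambda^{-j}. \tag{2}$$

Split $\mathcal A_\sigma$ into its first $\lfloor M/2\rfloor$ atoms, in the order of the sequence, and the rest. Let $\mathcal H$ be either part, so that $|\mathcal H|\ge M/3$. Define

$$W=\sum_{A\in\mathcal H}\epsilon^{-|Y_A|}\,\mathbf 1[Y_A\subseteq F].$$

Then $E[W]=|\mathcal H|$. By (2),

$$
\begin{aligned}
Var[W]&=\sum_{A,B\in\mathcal H}\left(\epsilon^{-|Y_A\cap Y_B|}-1\right)\\
&\le\sum_{A\in\mathcal H}\ \sum_{\emptyset\ne Y\subseteq Y_A}\epsilon^{-|Y|}\,|\{B\in\mathcal H:Y\subseteq Y_B\}|\\
&\le|\mathcal H|\,M\sum_{j\ge1}\binom aj\left(\frac a{\epsilon\lambda}\right)^j
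\;\le\;|\mathcal H|\,M\sum_{j\ge1}13^{-j}\;=\;\frac{|\mathcal H|\,M}{12}.
\end{aligned}
$$

Chebyshev's inequality gives $\Pr[W=0]\le M/(12|\mathcal H|)\le1/4$.

So, with probability at least $1/2$, each of the two parts contains an atom $A$ with $Y_A\subseteq F$. Two such atoms have the same type and agree on the positions of $\sigma$, and all their other ordinary arguments are mapped to $*$. Their images under $h_F$ are therefore equal.

Let $A_i$ be the first atom of the second part. The two atoms have indices $u<i\le v$, so link $i$ is bridged with probability at least $1/2$. But link $i$ is rigid, a contradiction. □
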